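\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Johnson--Lindenstrauss Lemma for Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix deviation inequalities embed finite Euclidean sets into normed spaces by linear maps. We determine how much is gained by allowing arbitrary maps. Let $R=\log N/\log m$, where $(\log\log N)^2\ll\log m\ll\log N$. We show that every $N$-point Euclidean set embeds into every $m$-dimensional normed space with distortion $(1+o(1))\sqrt{R/\log R}$. For $\ell_\infty^m$ this is optimal, including the leading constant, whereas linear maps need distortion of order $\sqrt R$. Thus the dimension required for a large fixed distortion $D$ is $N^{(1+o(1))/(2D^2\log D)}$. We also obtain the asymptotically sharp exponent for the chromatic number of graphs whose vector chromatic number is close to $2$.
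\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

Let $T$ be a set of at most $N$ points in a Euclidean space $(\R^n,|\cdot|)$, and let $E$ be a real normed space of dimension $m$. We say that $T$ embeds into $E$ with distortion $D$ if some map $F:T\to E$ satisfies
\[
|x-y|\le\|F(x)-F(y)\|\le D|x-y|\quad\forall x,y\in T.
\]
The usual source of such maps is the following classical inequality of Schechtman \cite{Sch}, stated here as in \cite[Theorem 11.1.5]{V}.

\begin{theorem}\label{MDI}
Let $A\in\R^{m\times n}$ have i.i.d.\ standard Gaussian entries, and let $f$ be a norm on $\R^m$ with $f\le b|\cdot|$. Then, for every bounded $S\subseteq\R^n$,
\[
\E\sup_{x\in S}\bigl|f(Ax)-\E f(Ax)\bigr|\le Cb\,\E\sup_{x\in S}|\ip gx|,
\]
where $g$ is a standard Gaussian vector and $C$ is an absolute constant.
\end{theorem}

Together with the Dvoretzky--Rogers lemma, this gives distortion $2$ in every $E$ as soon as $m\ge N^C$. Special targets need far fewer dimensions. For $\ell_2^m$, Johnson and Lindenstrauss \cite{JL} showed that $m=O(\log N)$ is enough. Sheu and Wang \cite{SW}, building on \cite{LMPV}, proved a deviation inequality for sub-Gaussian matrices and the $\ell_p$-norm, $1\le p<\infty$. They deduced embeddings of bounded distortion with $m$ of order $(\log N)^{\max\{1,p/2\}}$.

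At the endpoint $p=\infty$, and hence for general norms, the distortion must grow when $m=N^{o(1)}$. The best general estimate known to us combines \cite{JL} with the isomorphic Dvoretzky theorem of Milman and Schechtman \cite{MS}. For $(\log N)^2\le m\le N$ it gives, in every $E$,
\begin{equation}\label{linear}
D\le C\sqrt R,\qquad\text{where}\quad R=\frac{\log N}{\log m}.
\end{equation}
No linear map does better in $\ell_\infty^m$ (see Remark \ref{linrem}). The question is therefore whether nonlinear maps help. For Euclidean targets they do not improve the Johnson--Lindenstrauss bound in its usual range \cite{LN}.

\paragraph{Main Results.}
We show that nonlinear maps improve on \eqref{linear} in every normed space, and we find the exact worst-case asymptotics. Throughout, $N\ge16$, $m\ge2$, and logarithms are natural. An $N$-point set means a subset of a Euclidean space with at most $N$ points. The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$.

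\begin{theorem}\label{main}
For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds whenever
\begin{equation}\label{range}
C_\epsilon(\log\log N)^2\le\log m\le\frac{\log N}{C_\epsilon}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Every $N$-point set embeds into every $m$-dimensional normed space with distortion $(1+\epsilon)\sqrt{R/\log R}$.
\item Some $N$-point set does not embed into $\ell_\infty^m$ with distortion $(1-\epsilon)\sqrt{R/\log R}$.
\end{enumerate}
\end{theorem}

So $\ell_\infty^m$ is the worst target, up to a factor $1+o(1)$. In terms of the dimension, \eqref{linear} reads $m=N^{O(1/D^2)}$. The true exponent is smaller.

\begin{corollary}\label{dim}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $m(N,D)$ be the least $m$ such that every $N$-point set embeds into every $m$-dimensional normed space with distortion $D$. Then, as first $N\to\infty$ and then $D\to\infty$,
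\[
\frac{\log m(N,D)}{\log N}=\frac{1+o(1)}{2D^2\log D}.
\]
The same formula holds if the only target is $\ell_\infty^m$.
\item For all $(\log N)^2\le m\le N$, the least distortion with which all $N$-point sets embed into $\ell_\infty^m$ is $\sqrt{R/\log(1+R)}$, up to absolute constant factors.
\end{enumerate}
\end{corollary}

A graph is vector $k$-colorable if its vertices can be assigned unit vectors so that adjacent vertices have inner product at most $-1/(k-1)$. Karger, Motwani and Sudan \cite{KMS} color such a graph with $\Delta^{1-2/k}$ colors, up to logarithmic factors, where $\Delta$ is the maximum degree. Feige, Langberg and Schechtman \cite{FLS} showed that this power of $\Delta$ is optimal. For $N$ vertices and $k=2+\eta$, the resulting power of $N$ is about $\eta/2$. We show that this is too large by a factor $(1+o(1))\log(1/\eta)$.

\begin{corollary}\label{color}
Let $\chi(N,\eta)$ be the largest chromatic number of a vector $(2+\eta)$-colorable graph with at most $N$ vertices. Then, as first $N\to\infty$ and then $\eta\to0$,
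\[
\frac{\log\chi(N,\eta)}{\log N}=(1+o(1))\frac{\eta}{2\log(1/\eta)}.
\]
\end{corollary}

All of the upper bounds rest on a Lusin-type theorem for Gaussian processes. The Lipschitz constant of $x\mapsto\ip gx$ on $T$ can be of order $\sqrt{\log N}$. It drops once a random set is deleted, even if each point is very unlikely to be deleted.

\begin{theorem}\label{lusin}
For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $T\subseteq\R^n$ be an $N$-point set, let $g$ be a standard Gaussian vector, and let $\log\log N\le q\le(\log N)/C_\epsilon$. There is a random set $Y\subseteq T$, depending on $g$ and on an independent random variable, such that $\PP(x\notin Y)\le e^{-q}$ for every $x\in T$, and
\[
|\ip g{x-y}|\le(1+\epsilon)\sqrt{\frac{2\log N}{\log((\log N)/q)}}\;|x-y|\quad\forall x,y\in Y.
\]
\end{theorem}

\begin{remark}
The work closest to Theorem \ref{lusin} that we know is that of Spalding-Jamieson \cite{SJ}. He finds the optimal \emph{average} distortion of non-expansive maps from finite Euclidean sets into the line, by chaining Gaussian matchings as in the squared Euclidean setting of \cite{ARV}. We need control of every pair at every scale, a very small failure probability, and the exact constant, and we use a different argument. For other lower bounds on nonlinear embeddings, see \cite{NR} for $\ell_p$ with $2<p<\infty$ and \cite{CI} for almost isometric embeddings into general norms. For almost Euclidean subspaces, see \cite{KM}.

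Two questions are left open here: the exact exponent for each fixed $D$, and whether Theorem \ref{main}(a) holds, up to a constant factor, for all norms down to $m=(\log N)^2$.
\end{remark}

\paragraph{Heuristics.}
Try to recover $x\in T$ from $x+\sigma g$. The mean squared error divided by $\sigma^2$ acts as the dimension of $T$ near $x$ at noise level $\sigma$. These dimensions integrate against $d\sigma/\sigma$ to at most $\log N$ (Lemma \ref{budget}). To treat pairs at a given distance, we may use any $\sigma$ in a window of logarithmic length about $\frac12\log R$. On such a window the average dimension is at most about $2\log N/\log R$, and this becomes the square of the Lipschitz constant (Lemma \ref{onescale}). The largest of $m$ Gaussian increments is about $\sqrt{2\log m}$, which gives the result for $\ell_\infty^m$. In any other space, either Theorem \ref{MDI} already gives distortion $2$, or there are $m^{1-o(1)}$ vectors whose sparse combinations behave as in $\ell_\infty$ (Lemma \ref{structure}).

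Several ingredients are borrowed. Lemma \ref{budget} is a case of Verd\'u's formula for mismatched estimation \cite{Ver}. Averaging over scales to gain a logarithm is familiar from \cite{FHRT}. Lemma \ref{structure} is a variant of the Alon--Milman dichotomy \cite{AM}, which is also used in \cite{Sch}. Its proof combines Talagrand's random selection \cite{Tal} with James's blocking \cite{Jam}. The lower bounds use the standard discretization of the sphere, as in \cite{FLS}. What is new about them is that they turn out to be sharp.

\section{Gaussian Denoisers}\label{denoise}

From now on $T\subseteq\R^n$ is a nonempty $N$-point set, $h=\log N$, and $g$ is a standard Gaussian vector. We use the following standard facts (see \cite{LT,Pis}).

\begin{proposition}\label{gauss}
Let $u\ge0$ and $r\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $\phi$ is $K$-Lipschitz, then $\PP(\phi(g)>\E\phi(g)+Ku)\le e^{-u^2/2}$ and $\|\phi(g)-\E\phi(g)\|_{L^r}\le CK\sqrt r$.
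\item If $\phi$ is $C^1$ with bounded gradient, then $\|\phi(g)-\E\phi(g)\|_{L^r}\le C\sqrt r\,\bigl\||\nabla\phi(g)|\bigr\|_{L^r}$.
\item If $\Omega$ is closed and $\PP(g\in\Omega)\ge1/4$, then $\PP(\operatorname{dist}(g,\Omega)>1+u)\le e^{-u^2/2}$.
\end{enumerate}
\end{proposition}

\begin{definition}
For $\sigma>0$ and $w\in\R^n$, put
\[
\Lambda_\sigma(w)=\sigma^2\log\sum_{y\in T}\exp\Bigl(\frac{\ip wy-|y|^2/2}{\sigma^2}\Bigr),
\qquad
P_\sigma(w)=\frac{\sum_{y\in T}y\,e^{-|w-y|^2/(2\sigma^2)}}{\sum_{y\in T}e^{-|w-y|^2/(2\sigma^2)}}.
\]
\end{definition}

The function $\Lambda_\sigma$ is convex and $\nabla\Lambda_\sigma=P_\sigma$.

\begin{lemma}\label{budget}
For every $x\in T$,
\[
\int_0^\infty\E|P_\sigma(x+\sigma g)-x|^2\,\frac{d\sigma}{\sigma^3}\le h.
\]
\end{lemma}

\begin{proof}
Translate $T$ so that $x=0$. For $s\ge0$ let
\[
\Phi(s)=\E\log\sum_{y\in T}e^{s\ip gy-s^2|y|^2/2},
\]
and let $[\,\cdot\,]$ denote the average over $y\in T$ with weights proportional to these summands. Then $[y]=P_{1/s}(g/s)$. We have $\Phi(0)\le h$, and $\Phi\ge0$ because the summand $y=0$ equals $1$. Gaussian integration by parts gives $\E\ip g{[y]}=s\,\E\bigl([|y|^2]-|[y]|^2\bigr)$, so
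\[
\Phi'(s)=\E\ip g{[y]}-s\,\E[|y|^2]=-s\,\E|[y]|^2.
\]
Integrate over $s>0$ and substitute $s=1/\sigma$.
\end{proof}

The map $P_\sigma$ may have a large Lipschitz constant. This can be repaired at almost no cost.

\begin{lemma}\label{moreau}
Let $\theta\in(0,1)$. There are $C^1$ functions $U_\sigma:\R^n\to\R$, $\sigma>0$, whose gradients $Q_\sigma=\nabla U_\sigma$ are $\theta^{-1}$-Lipschitz, take values in the convex hull of $T$, and satisfy
\[
\int_0^\infty\E|Q_\sigma(x+\sigma g)-x|^2\,\frac{d\sigma}{\sigma^3}\le\frac h{(1-\theta)^2}\quad\forall x\in T.
\]
Both $U_\sigma(z)$ and $Q_\sigma(z)$ are continuous in $(\sigma,z)$.
\end{lemma}

\begin{proof}
Put $\sigma'=\sigma/(1-\theta)$ and $P=P_{\sigma'}$, and define
\[
U_\sigma(z)=\min_{w\in\R^n}\Bigl\{(1-\theta)\Lambda_{\sigma'}(w)+\frac{|z-(1-\theta)w|^2}{2\theta}\Bigr\}.
\]
This is the Moreau envelope, with parameter $\theta$, of the convex function $v\mapsto(1-\theta)\Lambda_{\sigma'}(v/(1-\theta))$. Hence it is $C^1$ and its gradient is $\theta^{-1}$-Lipschitz \cite{Mor}. The minimizer $w$ is unique, depends continuously on $(\sigma,z)$, and satisfies
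\[
z=(1-\theta)w+\theta P(w),\qquad Q_\sigma(z)=P(w).
\]
Take $z=x+\sigma g$ and put $w_0=x+\sigma'g$, so that $z=(1-\theta)w_0+\theta x$. Subtracting the two expressions for $z$ gives $(1-\theta)(w-w_0)=-\theta(P(w)-x)$. Convexity of $\Lambda_{\sigma'}$ gives $\ip{P(w)-P(w_0)}{w-w_0}\ge0$, and therefore
\[
|P(w)-x|^2\le\ip{P(w_0)-x}{P(w)-x}.
\]
Thus $|Q_\sigma(x+\sigma g)-x|\le|P_{\sigma'}(x+\sigma'g)-x|$. Now apply Lemma \ref{budget} in the variable $\sigma'$.
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{lusin}}

\subsubsection{Case 1: Distances of One Scale}

\begin{lemma}\label{onescale}
Let $\epsilon\in(0,1)$, $2\le r\le h/C_\epsilon$ and $\rho>0$. There are events $\mathcal G_\rho(x)$, $x\in T$, which depend only on $g$ and have probability at least $1-2e^{-r}$, with the following property. If $\rho\le|x-y|\le2\rho$, then on $\mathcal G_\rho(x)\cap\mathcal G_\rho(y)$,
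\[
|\ip g{x-y}|\le(1+\epsilon)\sqrt{\frac{2h}{\log(h/r)}}\;|x-y|.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1/4)$ with $(1+4\theta)(1-\theta)^{-1}(1-2\theta)^{-1/2}\le1+\epsilon$, and set
\[
H=\frac hr,\qquad W=H^{1/2-\theta},\qquad J=\log W,\qquad
\lambda=\frac1{1-\theta}\sqrt{\frac hJ},\qquad\tau=\frac\rho{\theta^2\lambda}.
\]
It suffices to prove the bound $(1+4\theta)\lambda|x-y|$. Note that
\begin{equation}\label{small}
\frac{\sqrt r}\lambda\le\frac{W\sqrt r}\lambda\le H^{-\theta}\sqrt{\log H}.
\end{equation}
Since $H\ge C_\epsilon$, we may assume that $J\ge2$ and that the right side of \eqref{small} is as small as we wish in terms of $\theta$.

With $U_\sigma$ from Lemma \ref{moreau}, define a random function on $\R^n$ by
\[
\psi(z)=\frac1J\int_\tau^{W\tau}\bigl(U_\sigma(z+\sigma g)-\E U_\sigma(z+\sigma g)\bigr)\frac{d\sigma}{\sigma^2}.
\]
The maps $Q_\sigma$ are uniformly bounded, so we may differentiate under the integrals. The gradient of $\psi$ in $z$ is
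\[
V(z)=\frac1J\int_\tau^{W\tau}\bigl(Q_\sigma(z+\sigma g)-\E Q_\sigma(z+\sigma g)\bigr)\frac{d\sigma}{\sigma^2}.
\]
It is $\theta^{-1}$-Lipschitz in $g$, and its Lipschitz constant in $z$ is at most $2/(J\theta\tau)\le1/(\theta\tau)$. Fix $x\in T$.

\paragraph{Step 1.} We show that $V(x)$ is short. Let
\[
S=\frac1J\int_\tau^{W\tau}|Q_\sigma(x+\sigma g)-x|\,\frac{d\sigma}{\sigma^2}.
\]
Since $d\sigma/(J\sigma)$ is a probability measure on $[\tau,W\tau]$, the Cauchy--Schwarz inequality and Lemma \ref{moreau} give $\E S^2\le\lambda^2$. The vector $V(x)$ is obtained by centering a random vector of length at most $S$, so $\E|V(x)|^2\le\lambda^2$. By Proposition \ref{gauss}(a) and \eqref{small}, with probability at least $1-e^{-r}$,
\begin{equation}\label{good1}
|V(x)|\le\lambda+\sqrt{2r}/\theta\le(1+\theta)\lambda.
\end{equation}

\paragraph{Step 2.} We show that $\psi(x)$ is close to $\ip gx$. Their difference has mean zero, and its gradient in $g$ is
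\[
\frac1J\int_\tau^{W\tau}\bigl(Q_\sigma(x+\sigma g)-x\bigr)\frac{d\sigma}\sigma,
\]
which has length at most $W\tau S$. Since $S$ is $\theta^{-1}$-Lipschitz in $g$, we have $\|S\|_{L^r}\le\lambda+C\sqrt r/\theta\le2\lambda$. Proposition \ref{gauss}(b) now gives
\[
\|\psi(x)-\ip gx\|_{L^r}\le C\sqrt r\,W\tau\lambda=C\theta^{-2}W\sqrt r\,\rho.
\]
By Markov's inequality and \eqref{small}, with probability at least $1-e^{-r}$,
\begin{equation}\label{good2}
|\psi(x)-\ip gx|\le\theta\lambda\rho.
\end{equation}

\paragraph{Step 3.} Let $\mathcal G_\rho(x)$ be the event that \eqref{good1} and \eqref{good2} hold. If $\rho\le|x-y|\le2\rho$, then on $\mathcal G_\rho(x)\cap\mathcal G_\rho(y)$ Taylor's formula yields
\begin{align*}
|\ip g{x-y}|&\le|\psi(x)-\psi(y)|+2\theta\lambda\rho\\
&\le|V(x)|\,|x-y|+\frac{|x-y|^2}{2\theta\tau}+2\theta\lambda\rho
\le(1+4\theta)\lambda|x-y|.\qedhere
\end{align*}
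\end{proof}

\subsubsection{Case 2: Arbitrary Distances}

The set $T$ may have too many scales for a union bound. We cut the scales into blocks in such a way that each point depends on only a few blocks.

\begin{proof}[Proof of Theorem \ref{lusin}]
Apply Lemma \ref{onescale} with $\epsilon/5$ in place of $\epsilon$ and with $r=6q$. Write $L_0$ for the coefficient of $|x-y|$ that it gives. Fix an integer $b$ with $12/(2^b-1)\le\epsilon/5$. Let $B=\lceil e^{3q}\rceil$, let $\nu$ be uniform on $\{0,\dots,B-1\}$ and independent of $g$, and put $\delta_k=2^{\nu+kB}$ for $k\in\mathbb Z$. Note that $\log_2N\le2e^q$.

\paragraph{Step 1.} We create gaps in the set of distances. Let $n(x,t)$ be the number of points of $T$ within distance $t$ of $x$. Call $j\in\mathbb Z$ critical for $x$ if $n(x,2^{j+b})\ge2n(x,2^j)$. Each residue class modulo $b$ contains at most $\log_2N$ critical integers. Let $T_0$ consist of those $x\in T$ for which no $j\equiv\nu\pmod B$ is critical. Then
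\begin{equation}\label{T0}
\PP(x\notin T_0)\le\frac{b\log_2N}B\le2be^{-2q}.
\end{equation}
We claim that
\begin{equation}\label{gap}
|x-y|\notin\bigl(2\delta_k,(2^b-1)\delta_k\bigr]\quad\forall x,y\in T_0,\ k\in\mathbb Z.
\end{equation}
Suppose not, and assume by symmetry that $n(x,\delta_k)\le n(y,\delta_k)$. The balls of radius $\delta_k$ about $x$ and $y$ are disjoint, and both lie in the ball of radius $2^b\delta_k$ about $x$. So $\nu+kB$ is critical for $x$, a contradiction.

\paragraph{Step 2.} We define $Y$. By \eqref{gap}, the condition $|x-y|\le2\delta_k$ is an equivalence relation on $T_0$. Call its classes $k$-classes. They are singletons for very negative $k$, and each $(k+1)$-class is a union of $k$-classes.

Choose representatives recursively, using only $\nu$: a $(k+1)$-class inherits the representative of a largest $k$-class inside it. Let $\pi_kx$ be the representative of the $k$-class of $x$. Call $k$ active for $x$ if $\pi_kx\ne\pi_{k+1}x$. At an active index the class of $x$ at least doubles in size, so $x$ has at most $\log_2N$ active indices.

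Call a point $z$ $k$-good if $\mathcal G_\rho(z)$ holds for all $\rho=2^i\delta_k$, $1\le i\le B$. Distinct representatives $z,z'$ of $k$-classes inside one $(k+1)$-class satisfy $2\delta_k<|z-z'|\le2\delta_{k+1}$. Hence
\begin{equation}\label{reps}
|\ip g{z-z'}|\le L_0|z-z'|\quad\text{if such $z$ and $z'$ are both $k$-good.}
\end{equation}
Let $Y$ be the set of $x\in T_0$ such that $\pi_kx$ and $\pi_{k+1}x$ are both $k$-good for every $k$ active for $x$. Conditioning on $\nu$ and using \eqref{T0},
\[
\PP(x\notin Y)\le2be^{-2q}+4B(\log_2N)e^{-6q}\le(2b+16)e^{-2q}\le e^{-q}.
\]
The last inequality holds because $q\ge\log h\ge\log C_\epsilon$.

\paragraph{Step 3.} We bound the Lipschitz constant on $Y$. Let $x\ne y$ be in $Y$, and let $k$ be the largest index with $\pi_kx\ne\pi_ky$.

The point $\pi_kx$ is $k$-good. Indeed, either $k$ is active for $x$, or $\pi_kx=\pi_{k+1}x=\pi_{k+1}y$ and $k$ is active for $y$. Likewise $\pi_ky$ is $k$-good. So \eqref{reps} gives
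\[
|\ip g{\pi_kx-\pi_ky}|\le L_0(|x-y|+4\delta_k).
\]
Next, $x-\pi_kx=\sum_{j<k}(\pi_jx-\pi_{j+1}x)$, and \eqref{reps} applies to each nonzero term. Thus
\[
|\ip g{x-\pi_kx}|\le2L_0\sum_{j\le k}\delta_j\le4L_0\delta_k,
\]
and the same holds for $y$. By \eqref{gap} we have $|x-y|>(2^b-1)\delta_k$. Altogether,
\[
|\ip g{x-y}|\le L_0(|x-y|+12\delta_k)\le(1+\epsilon/5)^2\sqrt{\frac{2h}{\log(h/(6q))}}\;|x-y|.
\]
This implies the theorem, since $h/q\ge C_\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

Fix $\theta\in(0,1/10)$. In this subsection, ``large'' means large in terms of $\theta$.

\subsubsection{Case 1: The Space $\ell_\infty^m$}

\begin{lemma}\label{cube}
Suppose that $m\ge h^2$ and that $R$ is large. Put
\[
L=(1+\theta)\sqrt{\frac{2h}{\log R}},\qquad t=(1-\theta)\sqrt{2\log(m/h)}.
\]
On one probability space there are a standard Gaussian matrix $A\in\R^{m\times n}$ and a random map $F:T\to\R^m$ with the following property. For distinct $x,y\in T$, the vectors
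\[
\xi=\frac{A(x-y)}{|x-y|},\qquad\zeta=\frac{F(x)-F(y)}{|x-y|}
\]
satisfy, with probability at least $1-3N^{-3}$,
\begin{equation}\label{zeta}
t\le\|\zeta\|_\infty\le L\qquad\text{and}\qquad|\zeta-\xi|\le4h.
\end{equation}
In particular, $T$ embeds into $\ell_\infty^m$ with distortion $L/t$.
\end{lemma}

\begin{proof}
The assumptions imply that $h$ and $m/h$ are large, that $m\le N$, and that $L\le\sqrt h$. Apply Theorem \ref{lusin} with $\epsilon=\theta/2$ and $q=2\log m$. Since $h/q=R/2$ is large, $\ip g\cdot$ is $L$-Lipschitz on $Y$. Put
\[
f(x)=\min_{y\in Y}\bigl(\ip gy+L|x-y|\bigr),
\]
with $f=0$ if $Y$ is empty. Then $f$ is $L$-Lipschitz and agrees with $\ip g\cdot$ on $Y$.

Take independent copies $(g_i,f_i)$, $i\le m$, of $(g,f)$. Let $A$ have rows $g_i$, and let $F=(f_1,\dots,f_m)$. For a fixed pair $x,y$, the vector $\xi$ is standard Gaussian and the pairs $(\xi_i,\zeta_i)$ are independent. Moreover $|\zeta_i|\le L$ and $\PP(\zeta_i\ne\xi_i)\le2m^{-2}$. Since $m/h$ is large,
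\[
\PP(|\zeta_i|\ge t)\ge\frac ct\Bigl(\frac hm\Bigr)^{(1-\theta)^2}-\frac2{m^2}\ge\frac{3h}m.
\]
Hence $\PP(\|\zeta\|_\infty<t)\le e^{-3h}=N^{-3}$.

The probability that $\zeta$ and $\xi$ differ in at least $h$ coordinates is at most $(2/m)^h\le N^{-3}$. Also $\PP(\|\xi\|_\infty>3\sqrt h)\le me^{-9h/2}\le N^{-3}$. Outside these two events, $|\zeta-\xi|\le\sqrt h\,(L+3\sqrt h)\le4h$. This proves \eqref{zeta}. The last assertion follows by a union bound over pairs.
\end{proof}

\subsubsection{Case 2: General Normed Spaces}

The exact constant requires that we keep $m^{1-o(1)}$ dimensions. For this reason we look for the following weaker structure in place of a copy of $\ell_\infty$.

\begin{lemma}\label{structure}
Suppose that $h$ and $\log m/(\log h)^2$ are large, and let $\dim E=m$. Then either $T$ embeds into $E$ with distortion $2$, or there are unit vectors $v_1,\dots,v_{m'}\in E$, where $m'=\lceil m^{1-\theta}\rceil$, such that
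\begin{equation}\label{sparse}
\Bigl\|\sum_ia_iv_i\Bigr\|\le(1+\theta)\|a\|_\infty+\frac{|a|}h\quad\forall a\in\R^{m'}.
\end{equation}
\end{lemma}

\begin{proof}
By the Dvoretzky--Rogers lemma (see \cite[Chapter 5]{AGM}), there are linearly independent unit vectors $e_1,\dots,e_{m_0}\in E$, with $m_0\ge m/2$, such that $\|\sum a_ie_i\|\le2|a|$ for all $a$. Put $w=\E\|\sum g_ie_i\|$, where the $g_i$ are now independent standard Gaussian variables.

Apply Theorem \ref{MDI} to the norm $a\mapsto\|\sum a_ie_i\|$ and to the set of normalized differences of points of $T$. The right side is at most $C\sqrt h$. So, if $w\ge C_0\sqrt h$ for a suitable absolute constant $C_0$, we obtain distortion $2$. Assume from now on that $w\le C_0\sqrt h$.

Let $s=\lceil4h^4\rceil$, let $k$ be the least integer with $(1+\theta)^k>h+1$, and let $\kappa=1/(4h^3s^k)$. By our assumptions,
\begin{equation}\label{loss}
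\log(4/\kappa)+k\log(2s)\le C\theta^{-1}(\log h)^2\le\theta\log m.
\end{equation}

\paragraph{Step 1.} We find a set $I$ of at least $\kappa m/4$ indices such that
\begin{equation}\label{select}
\Bigl\|\sum_{i\in I}a_ie_i\Bigr\|\le h\|a\|_\infty+\sqrt{\kappa h}\,|a|\quad\forall a\in\R^I.
\end{equation}
Let $K=\{(x^*(e_i))_{i\le m_0}:x^*\in E^*,\ \|x^*\|\le1\}$. Every $y\in K$ satisfies $|y|\le2$. The function $\omega(u)=\min\{|u|,u^2/\kappa\}$ is $2$-Lipschitz, vanishes at $0$, and satisfies $\kappa\sum_i\omega(y_i)\le4$ on $K$.

Include each index in $I$ independently with probability $\kappa$, and let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle \cite{LT} give
\[
\E\sup_{y\in K}\sum_{i\in I}\omega(y_i)
\le4+2\,\E\sup_{y\in K}\sum_{i\in I}\varepsilon_i\omega(y_i)
\le4+C\,\E\Bigl\|\sum_{i\le m_0}\varepsilon_ie_i\Bigr\|
\le4+Cw.
\]
The right side is at most $h/4$, since $h$ is large. By \eqref{loss}, $\kappa m_0$ is large too. The inequalities of Markov and Chebyshev therefore give a set $I$ with at least $\kappa m_0/2$ elements and with $\sum_{i\in I}\omega(y_i)\le h$ for all $y\in K$.

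For each $y\in K$, the entries $y_i$, $i\in I$, with $|y_i|>\kappa$ have $\ell_1$-norm at most $h$. The remaining ones have $\ell_2$-norm at most $\sqrt{\kappa h}$. This proves \eqref{select}.

\paragraph{Step 2.} We reduce the factor $h$ in \eqref{select} to $1+\theta$ for sparse combinations. A system of level $j$ is a nonempty family of unit vectors that are disjointly supported combinations of the $e_i$, $i\in I$, each having at most $s^j$ nonzero coefficients, all of modulus at most $(1+\theta)^{-j}$. The $e_i$, $i\in I$, form a system of level $0$. There is no system of level $k$, because by \eqref{select} its members would have norm at most
\[
(1+\theta)^{-k}\bigl(h+\sqrt{\kappa hs^k}\bigr)=(1+\theta)^{-k}\Bigl(h+\frac1{2h}\Bigr)<1.
\]

Given a system of level $j$, choose a maximal collection of disjoint subfamilies, each having at most $s$ members and some signed sum of norm greater than $1+\theta$. If these subfamilies cover at least half of the system, their normalized signed sums form a system of level $j+1$. Its size is smaller by a factor of at most $2s$, and we repeat.

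The process stops at some level $j<k$. At that level, the number of uncovered vectors is at least $(\kappa m/4)(2s)^{-k}\ge m^{1-\theta}$, by \eqref{loss}. Take $m'$ of them as $v_1,\dots,v_{m'}$. By maximality and convexity,
\begin{equation}\label{ssparse}
\Bigl\|\sum_ia_iv_i\Bigr\|\le(1+\theta)\|a\|_\infty\quad\text{if $a$ has at most $s$ nonzero entries.}
\end{equation}

\paragraph{Step 3.} Write a general $a$ as $a'+a''$, where $a'$ consists of the $s$ entries of largest modulus. Then $\|a''\|_\infty\le|a|/\sqrt s\le|a|/(2h^2)$. Expanding in the $e_i$ and using \eqref{select}, we get
\[
\Bigl\|\sum_ia_i''v_i\Bigr\|\le h\|a''\|_\infty+\sqrt{\kappa hs^k}\,|a|\le\frac{|a|}h.
\]
Applying \eqref{ssparse} to $a'$ proves \eqref{sparse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By \eqref{range}, the numbers $R$, $h$ and $\log m/(\log h)^2$ are large. Distortion $2$ is better than required, so we may assume the second alternative of Lemma \ref{structure}. Write $\|a\|_v=\|\sum a_iv_i\|$.

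Apply Lemma \ref{cube} with $m'$ in place of $m$. Its parameters satisfy
\begin{equation}\label{Lt}
L\le(1+\theta)\sqrt{\frac{2h}{\log R}},\qquad
t\ge(1-2\theta)\sqrt{2\log m'}\ge(1-3\theta)\sqrt{2\log m}.
\end{equation}
Our embedding is a multiple of $x\mapsto\sum_if_i(x)v_i$. We therefore fix a pair $x\ne y$, assume \eqref{zeta}, and estimate $\|\zeta\|_v$.

\paragraph{Step 1.} We compare $\|\zeta\|_v$ with $\|\zeta\|_\infty$ from below. A norming functional of $v_i$ gives a vector $y^i\in\R^{m'}$ with $y^i_i=1$ and $|\ip{y^i}a|\le\|a\|_v$ for all $a$. The right side of \eqref{sparse} is the support function of the sum of an $\ell_1$-ball and an $\ell_2$-ball. Hence
\[
y^i=u^i+z^i,\qquad\|u^i\|_1\le1+\theta,\qquad|z^i|\le1/h.
\]
In particular, $u^i_i\ge1-1/h$ and $\sum_{j\ne i}|u^i_j|\le\theta+1/h$.

The $z^i$ are deterministic. So, with probability at least $1-N^{-3}$, we have $|\ip{z^i}\xi|\le3/\sqrt h\le1$ for all $i$. By \eqref{zeta} we then have $|\ip{z^i}\zeta|\le5$. Choosing $i$ with $|\zeta_i|=\|\zeta\|_\infty$ gives
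\begin{equation}\label{lower}
\|\zeta\|_v\ge(1-\theta-2/h)\|\zeta\|_\infty-5\ge(1-2\theta)\|\zeta\|_\infty,
\end{equation}
since $h$ is large and $\|\zeta\|_\infty\ge t$ is large.

\paragraph{Step 2.} We prove a deviation inequality for $\zeta$. Let $\mu$ be a median of $\|\xi\|_v$. It does not depend on the pair. By \eqref{Lt}, $\PP(\|\xi\|_\infty>2t)\le m'e^{-2t^2}\le1/4$. So each of the sets
\[
\Omega_+=\{a:\|a\|_v\ge\mu,\ \|a\|_\infty\le2t\},\qquad
\Omega_-=\{a:\|a\|_v\le\mu,\ \|a\|_\infty\le2t\}
\]
has Gaussian measure at least $1/4$. By Proposition \ref{gauss}(c), with probability at least $1-2N^{-3}$, the vector $\xi$ lies within distance $1+\sqrt{6h}\le h$ of both sets. By \eqref{zeta}, there are then $a_\pm\in\Omega_\pm$ with $|\zeta-a_\pm|\le5h$. Applying \eqref{sparse} to $\zeta-a_\pm$ yields
\begin{equation}\label{dev}
\bigl|\|\zeta\|_v-\mu\bigr|\le(1+\theta)(\|\zeta\|_\infty+2t)+5\le(1+\theta)\|\zeta\|_\infty+3t.
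\end{equation}

\paragraph{Step 3.} The failure probability is at most $6N^{-3}$ for each pair, so we may fix an outcome for which \eqref{zeta}, \eqref{lower} and \eqref{dev} hold for all pairs. Let $\alpha$ be the minimum of $\|\zeta\|_v$ over all pairs. By \eqref{lower}, $\alpha\ge(1-2\theta)t$. At a minimizing pair, \eqref{dev} and \eqref{lower} give
\[
\mu\le\alpha+\frac{1+\theta}{1-2\theta}\,\alpha+\frac3{1-2\theta}\,\alpha\le7\alpha.
\]
Using \eqref{dev} again, every pair satisfies $\|\zeta\|_v\le11\alpha+(1+\theta)L$. By \eqref{Lt}, the distortion is at most
\[
11+\frac{(1+\theta)L}{(1-2\theta)t}\le11+\frac{(1+\theta)^2}{(1-2\theta)(1-3\theta)}\sqrt{\frac R{\log R}}.
\]
This is at most $(1+\epsilon)\sqrt{R/\log R}$ if we take $\theta$ small in terms of $\epsilon$ and then $C_\epsilon$ large.
\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}

For a finite set $T=-T\subseteq S^{d-1}$ and $0<u\le1$, let $G_u(T)$ be the graph on $T$ in which $x$ and $y$ are adjacent when $|x+y|<2u$.

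\begin{lemma}\label{tocolor}
If $T$ embeds into $\ell_\infty^m$ with distortion $D$, then $G_{1/D}(T)$ has chromatic number at most $2m$.
\end{lemma}

\begin{proof}
Let $F$ be the embedding. Color $x$ by an index $i$ and a sign $s$ such that $s(F_i(x)-F_i(-x))\ge2$. If $x$ and $y$ have the same color, then
\[
4\le|F_i(x)-F_i(-y)|+|F_i(y)-F_i(-x)|\le2D|x+y|,
\]
so they are not adjacent.
\end{proof}

\begin{lemma}\label{net}
Let $d\ge1$ and $0<\theta,u\le1/2$. There is a set $T=-T\subseteq S^{d-1}$ with at most $2(3/(\theta u))^d$ points such that $G_u(T)$ has chromatic number at least $\exp((1-\theta)^2u^2d/2)$.
\end{lemma}

\begin{proof}
Let $T$ be the union of a maximal $\theta u$-separated subset of the sphere and its negative. The usual volume estimate bounds its size. Consider one class of a proper coloring, and let $Z$ be its closed $\theta u$-neighborhood in the sphere. Put $u'=(1-\theta)u$. For $x,y\in Z$ we have $|x+y|\ge2u'$, that is, $|x-y|\le2\sqrt{1-u'^2}$.

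This last bound exceeds $1$, so it also bounds the diameter of the convex hull of $Z\cup\{0\}$. That hull contains the part of the unit ball lying in the cone over $Z$. By the isodiametric inequality, the normalized surface measure of $Z$ is therefore at most $(1-u'^2)^{d/2}\le e^{-u'^2d/2}$. The sets $Z$ cover the sphere, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We use only that $R$ and $m$ are large in terms of $\epsilon$. Put $D=(1-\epsilon)\sqrt{R/\log R}\ge2$, $\theta=\epsilon/4$ and $u=1/D$. For large $R$ we have $\log(3D/\theta)\le\frac12\log R$, and so
\[
d:=\Bigl\lfloor\frac{\log(N/2)}{\log(3D/\theta)}\Bigr\rfloor\ge(1-\theta)\frac{2h}{\log R}.
\]
The set $T$ of Lemma \ref{net} has at most $N$ points. If it embedded into $\ell_\infty^m$ with distortion $D$, then Lemma \ref{tocolor} would give
\[
\log(2m)\ge\frac{(1-\theta)^2d}{2D^2}\ge\frac{(1-\theta)^3}{(1-\epsilon)^2}\log m\ge\frac{\log m}{1-\epsilon}.
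\]
This is false for large $m$.
\end{proof}

\begin{remark}\label{linrem}
For linear maps a coarse net is enough, which is why they lose the factor $\sqrt{\log R}$. Let $d=\lfloor h/\log8\rfloor$. Let $T$ consist of $0$, the cube $\{\pm d^{-1/2}\}^d$, and a $1/2$-net of $S^{d-1}$ with at most $5^d$ points. If a matrix $A$ embeds $T$ into $\ell_\infty^m$ with distortion $D$, the net shows that its rows have length at most $2D$. Averaging $\|Ax\|_\infty$ over the cube then gives $1\le2D\sqrt{2\log(2m)/d}$. Hence $D\ge c\sqrt R$.
\end{remark}

\subsection{Proof of Corollary \ref{dim}}

For (a), fix $a>0$ and let $m=\lceil N^{a/(2D^2\log D)}\rceil$. As first $N\to\infty$ and then $D\to\infty$, condition \eqref{range} eventually holds for each fixed $\epsilon$, and
\[
\sqrt{R/\log R}=(1+o(1))\,D/\sqrt a.
\]
If $a>1$, then Theorem \ref{main}(a) shows that this dimension suffices for every normed space. If $a<1$, then Theorem \ref{main}(b) shows that neither it nor any smaller dimension suffices for $\ell_\infty$.

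For (b), suppose first that $R$ exceeds a large absolute constant. Then $m\ge h^2$ is large as well. The upper bound follows from Lemma \ref{cube} with $\theta=1/20$, since $\log(m/h)\ge\frac12\log m$. The lower bound follows from the proof of Theorem \ref{main}(b) with $\epsilon=1/2$. For bounded $R$, use \eqref{linear} and $D\ge1$. \qed

\subsection{Proof of Corollary \ref{color}}

Consider a vector $(2+\eta)$-coloring of a graph with at most $N$ vertices. Let $T$ consist of its vectors and their negatives, so that $T$ has at most $2N$ points, and put $D=\sqrt{2/\eta}$. The vectors $x,y$ of adjacent vertices satisfy
\[
|x+y|^2\le\frac{2\eta}{1+\eta}<\frac4{D^2}.
\]
Thus every proper coloring of $G_{1/D}(T)$ gives a proper coloring of the graph. By Lemma \ref{tocolor}, $\chi(N,\eta)\le2m(2N,D)$. Since $2D^2\log D=(2/\eta)\log(2/\eta)$, Corollary \ref{dim}(a) gives the upper bound.

For the lower bound, let $u^2=\eta/(2+2\eta)$. Adjacent vertices of any graph $G_u(T)$ have inner product less than $-1/(1+\eta)$, so this graph is vector $(2+\eta)$-colorable. Lemma \ref{net}, with $d=\lfloor\log(N/2)/\log(3/(\theta u))\rfloor$, gives
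\[
\liminf_{N\to\infty}\frac{\log\chi(N,\eta)}{\log N}\ge\frac{(1-\theta)^2u^2}{2\log(3/(\theta u))}.
\]
With $\theta=1/\log(1/\eta)$, the right side is $(1+o(1))\,\eta/(2\log(1/\eta))$ as $\eta\to0$. \qed

\end{document}
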